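# The Price of Additivity: Sharp Approximation Errors and Minimax Rates for Smooth Regression in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive model of order $d$ is a sum of functions of $d$ variables each. We determine how well such models approximate an arbitrary smooth function of $D$ independent uniform covariates, up to constants free of $d$ and $D$. If $s$ derivatives are bounded with respect to the sup norm, the worst squared error is of order $d^{-(s+1)}$. For the $\ell_p$ norm, the dimension-free exponent improves with smoothness up to $s=p/2$ and then stops. It follows that the SALSA estimator of Kandasamy and Yu converges in high dimensions without any additive assumption when its order grows with the sample size $n$. This answers their open problem. In this regime SALSA is also optimal among linear smoothers. Finally, for every $p>2$ we find the minimax risk over all estimators, jointly in $n$ and $D$. For the sup norm it is $\min(D,\log n)^{-(s+1)}n^{-2s/(2s+D)}$ whenever $\log D\le\sqrt n$.

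## 1 Introduction

Suppose we observe $n$ noisy values of a function $f$ on $[0,1]^D$. When $f$ has $s$ derivatives, the best squared error decays like $n^{-2s/(2s+D)}$ [2]. This expression exceeds $e^{-2s}$ once $D\ge\log n$, which is commonly taken to mean that smoothness is useless in high dimensions. However, the theorem concerns fixed $D$, and it hides a factor that depends on $D$.

Kandasamy and Yu [1] proposed fitting additive models of intermediate order $d$, even when $f$ is not additive. Their method, SALSA, performed well empirically, and the best $d$ grew with $n$. Their bound for non-additive $f$ contains an approximation error that they did not control, and they expected Hölder conditions to be insufficient for this purpose. They closed by asking for assumptions under which additive models of growing order converge faster than the classical bounds suggest.

This paper has **two main messages**. First, for independent covariates, Hölder smoothness is already such an assumption. Second, the error of additive approximation is exactly the factor hidden in the classical rate. Our contributions are as follows.

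1. We give matching upper and lower bounds on the error of order $d$ approximation for Hölder classes in every $\ell_p$ norm, $2\le p\le\infty$ (Theorem 1).
2. We find the minimax risk of linear smoothers for all $n$ and $D$. SALSA attains it when $\log n\lesssim D$, without knowing $s$ or $p$ (Theorem 2).
3. For $p>2$ we find the minimax risk of all estimators. It stops growing with the dimension once $D$ reaches $\log n$ or $(\log n)^{p/2}$, depending on the smoothness (Theorem 3).

One caution is needed. The high dimensional rates are powers of logarithms. Our lower bounds show that smoothness alone can give nothing faster.

### Related Work

Rates for additive and interaction models usually assume that $f$ has that structure [1, 3, 4]. The kernel used by SALSA appears earlier in [5].

The closest results without structural assumptions concern one derivative. For Euclidean Lipschitz functions, Hsu et al. [6] bound the number of features needed for approximation, and we use their dimension counting argument for linear smoothers. Bizeul and Klartag [7] obtain the minimax risk $\log D/\log n$ for that class over a range of $n$. Biau [8] treats Sobolev ellipsoids on the Boolean cube, using a counterpart of our order $\kappa$ below. Austin [9], following Friedgut [10], shows that sup norm Lipschitz functions are close to functions of boundedly many coordinates.

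Logarithmic dependence on the dimension is known for bounded Boolean polynomials [11]. Kelman et al. [12] use random partitions to concentrate Boolean functions of influence $K$ on $e^{O(K\log K)}$ Fourier coefficients. An extra logarithm of this kind would spoil Theorem 3. We borrow the random partitions, and avoid the loss by bounding metric entropy instead of counting coefficients. Other borrowed tools are credited where they are used.

## 2 Preliminaries

We observe $Y_i=f(X_i)+\epsilon_i$ for $i\le n$, where $n\ge3$. The $X_i$ are uniform on $[0,1]^D$, the $\epsilon_i$ are $N(0,\sigma^2)$ with $\sigma>0$, and all are independent. The $L_2$ norm is $\|\cdot\|$, and the risk of $\hat f$ is $\mathbb E\|\hat f-f\|^2$.

**Smoothness.** Fix $2\le p\le\infty$ and $s\in(0,1]\cup\{2,3,\dots\}$. For a $j$-linear form $A$, let $\|A\|_p$ be its supremum over $j$-tuples of unit vectors of $\ell_p$. With $m=\lceil s\rceil-1$, the class $\Sigma$ consists of all $f$ satisfying
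$$\|\nabla^jf(x)\|_p\le1\quad(0\le j\le m),\qquad \|\nabla^mf(x)-\nabla^mf(y)\|_p\le\|x-y\|_p^{s-m}.$$

The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $s,p,\sigma$. **They never depend on $n$, $d$ or $D$.**

Let $R(n,D)$ be the minimax risk over $\Sigma$. Let $R_{\rm lin}(n,D)$ be the minimax risk among linear smoothers, that is, estimators $\sum_iY_iw_i(\cdot\,;X_1,\dots,X_n)$.

**Additive models.** Let $\mathcal A_d$ be the span of the $L_2$ functions that depend on at most $d$ coordinates. SALSA minimises $\frac1n\sum_i(Y_i-g(X_i))^2+\lambda\|g\|_{\mathcal H}^2$ over the reproducing kernel Hilbert space $\mathcal H\subset\mathcal A_d$ of an elementary symmetric polynomial kernel. We use
$$k_d(x,x')=\sum_{|S|=d}\ \prod_{i\in S}e^{-|x_i-x_i'|}.$$

## 3 Additive Models of Growing Order

### 3.1 The Approximation Error

Put $\beta=\min(s,1)+s(1-2/p)$, and for real $d>0$ define
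$$b(d,D)=\begin{cases}d^{-\beta},&s\le p/2,\\ d^{-s}\min(D,d^{p/2})^{2s/p-1},&s\ge p/2.\end{cases}$$

**Theorem 1.** *For all integers $1\le d\le D/2$,*
$$\sup_{f\in\Sigma}\ \inf_{g\in\mathcal A_d}\|f-g\|^2\asymp b(d,D).$$
*The upper bound holds for every $d\ge1$.*

For the sup norm, the error is $d^{-2s}$ when $s\le1$ and $d^{-(s+1)}$ when $s\ge1$. For finite $p$ and $D\ge d^{p/2}$, it is $d^{-p/2}$ for every $s\ge p/2$.

We will often use three properties of $b$. First, $b(D,D)=D^{-\beta}$. Second, $b(d,D)\ge d^{-s-1}$ for $d\ge1$. Third,
$$b(d,D)\le b(d',D)\le(d/d')^{s+1}b(d,D)\qquad(d'\le d).\tag{1}$$

### 3.2 The Risk

Let $\kappa=\kappa(n,D)\in[1,D]$ solve $(eD/\kappa)^\kappa=n$, with $\kappa=1$ if $n<eD$ and $\kappa=D$ if $n>e^D$. This is roughly the largest order with at most $n$ interaction terms. For example, $\kappa\asymp\log n/\log D$ when $(\log n)^2\le D\le n$.

**Theorem 2.** *Run SALSA with $\lambda=n^{-1/4}$ and the largest $d\in\{0,\dots,D\}$ such that $(9eD/d)^d\le n^{1/8}$. Its risk is $O(b(\kappa,D))$ uniformly over $\Sigma$. Moreover, for all $n$ and $D$,*
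$$R_{\rm lin}(n,D)\asymp b(\kappa,D)\,n^{-2s/(2s+D)}.$$

The last factor has constant order when $\log n\lesssim D$. In that regime SALSA is therefore optimal among linear smoothers, for all $s$ and $p$ at once.

For $p>2$, nonlinear estimators can do better. Define the effective dimension
$$D_*=\begin{cases}\min(D,\lceil\log n\rceil),&s<p/2,\\ \min(D,\lceil(\log n)^{p/2}\rceil),&s\ge p/2.\end{cases}$$

**Theorem 3.** *Let $p>2$ and $\log D\le\sqrt n$. Then $R(n,D)\asymp R_{\rm lin}(n,D_*)$. In particular:*

- *if $s<p/2$, then $R(n,D)\asymp\min(D,\log n)^{-\beta}\,n^{-2s/(2s+D)}$;*
- *if $s\ge p/2$ and $D\ge(\log n)^{p/2}$, then $R(n,D)\asymp(\log\log n/\log n)^{p/2}$.*

*The rate is attained by an estimator with values in $\mathcal A_d$, where $d\lesssim\kappa(n,D_*)$.*

By Theorem 1, no model of order $o(\kappa(n,D_*))$ attains this rate. The upper bounds of the three theorems are proved in Appendices A, B and C. All lower bounds come from one construction, given in Appendix D.

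### 3.3 Practical Considerations

**Design.** If the covariates have an unknown density bounded by $B$, the upper bound in Theorem 1 and the bound for SALSA hold with an extra factor $B$, by the same proofs. Some assumption on the design is necessary. For the uniform design on $\{0,1\}^D$, half the parity function is $1$-Lipschitz and is orthogonal to $\mathcal A_{D-1}$.

**Computation.** SALSA runs in time polynomial in $n$ and $D$ [1]. The estimator in Theorem 3 searches over a net, and we make no claim that it is efficient.

## 4 Conclusion

Smooth functions of many independent variables are approximately additive, with an error that we determined up to constants. This error governs both the risk of SALSA and the minimax risk.

Our upper bounds do not cover non-integer $s>1$. We also leave open which forms of dependence among the covariates preserve Theorem 1.

# Appendix

## A Proof of Theorem 1: The Upper Bound

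### A.1 Set up

Functions may take values in a Euclidean space with norm $|\cdot|$. For tensors this is the Hilbert–Schmidt norm, and we write $A_i=A(e_i,\cdot,\dots,\cdot)$. By shrinking the cube slightly and mollifying, we may assume that members of $\Sigma$ are smooth.

Let $F=\sum_SF_S$ be the orthogonal Hoeffding decomposition. Let $P_I$ retain the terms with $|S|\in I$, and set $\tau_d(F)=\|P_{(d,\infty)}F\|$. This is the distance from $F$ to $\mathcal A_d$. If $E_i$ averages out coordinate $i$, then $\mathcal L=\sum_i(I-E_i)$ multiplies $F_S$ by $|S|$. The orthonormal tensor cosine basis is $\phi_\omega$, $\omega\in\mathbb N_0^D$.

We need three lemmas, proved in A.3.

**Lemma 4.** *For $1\le a<a'\le\infty$ there is a linear map $\mathcal R$ of norm at most $a^{-1/2}$ such that $P_{(a,a']}F=\mathcal RP_{(a-1,a']}\nabla F$ for all Lipschitz $F$. In particular, $\tau_d(F)^2\le\tau_{d-1}(\nabla F)^2/d$ for $d\ge1$.*

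**Lemma 5.** *Let $1\le\alpha\le2$, and let $F$ be Lipschitz with $\sum_i|\partial_iF|^\alpha\le1$ almost everywhere. Then:*

*(i) $\langle F,\mathcal LF\rangle\le8\int|F|^{2-\alpha}$;*

*(ii) $\tau_k(F)\lesssim\|(I-e^{-\mathcal L/k})^2F\|\lesssim k^{-1/\alpha}$ for all $k>0$.*

**Lemma 6.** *Let $A$ be a symmetric $j$-linear form with $\|A\|_p\le1$.*

*(i) If $j\le p/2$ and $1/\alpha=1-j/p$, then $\sum_i|A_i|^\alpha\lesssim1$.*

*(ii) If $j-1<p/2<j$, then $\sum_{i\in T}|A_i|^2\lesssim|T|^{2j/p-1}$ for every set $T$.*

Part (i) is a mixed Hardy–Littlewood inequality, going back to [13]. We include a short proof.

### A.2 The bound

We prove $\tau_d(f)^2\lesssim b(d,D)$ for all real $d>0$, without using the condition $|f|\le1$.

**Case $s\le1$.** Let $1/\alpha=1-1/p$ and $t=d^{-1/\alpha}$. The function
$$f_t(x)=\min_y\{f(y)+t^{s-1}\|x-y\|_p\}\tag{2}$$
is uniformly within $t^s$ of $f$, and $\|\nabla f_t\|_{\ell_\alpha}\le t^{s-1}$. Lemma 5 gives $\tau_d(f)\lesssim t^s=d^{-\beta/2}$.

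This case also gives $\tau_0(f)\lesssim1$ for every $s$. We may therefore assume that $s\ge2$ and $d\ge2s$.

**Case $2\le s\le p/2$.** By Lemma 6(i), Lemma 5 applies to $c\nabla^{s-1}f$ with $1/\alpha=1-s/p$. Using Lemma 4 $s-1$ times,
$$\tau_d(f)^2\lesssim d^{-(s-1)}d^{-2/\alpha}=d^{-\beta}.$$
Only the bound on $\nabla^sf$ was used here.

**Case $s>p/2$.** Comparing norms gives $\|\nabla^sf\|_{2s}\le D^{s/p-1/2}$. The previous case, with $2s$ in place of $p$, yields $\tau_d(f)^2\lesssim d^{-s}D^{2s/p-1}$.

It remains to prove $\tau_d(f)^2\lesssim d^{-p/2}$. Let $m=\lfloor p/2\rfloor$. If $m=p/2$, apply the earlier cases with smoothness $m$. Otherwise put $F=\nabla^mf$, $1/\alpha=1-m/p$, $N=d^{p/2}$ and $t=N^{-1/\alpha}$.

Shrink each slice by setting $G_i=(1-t/|F_i|)_+F_i$. By Lemma 6(i),
$$|F-G|^2\lesssim t^{2-\alpha}=N^{2m/p-1},$$
and at each point only $O(N)$ slices have $|F_i|\ge t$. Shrinkage is $1$-Lipschitz, so Lemma 6(ii) gives $|\nabla G|^2\lesssim N^{2(m+1)/p-1}$. By Lemma 4,
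$$\tau_d(f)^2\lesssim d^{-m}\big(\|F-G\|^2+\|\nabla G\|^2/d\big)\lesssim d^{-m}N^{2m/p-1}=d^{-p/2}.\qquad\blacksquare$$

### A.3 Proofs of Technical Lemmas

**Proof of Lemma 4.** For $\omega_i>0$, let $\phi_\omega^i$ be $\phi_\omega$ with its $i$th cosine replaced by a sine. For each $i$ these functions are orthonormal, and $\langle\partial_iF,\phi^i_\omega\rangle=-\pi\omega_i\langle F,\phi_\omega\rangle$. Define
$$\mathcal RG=-\sum_{|\operatorname{supp}\omega|\in(a,a']}\frac{\sum_i\omega_i\langle G_i,\phi_\omega^i\rangle}{\pi|\omega|^2}\,\phi_\omega .$$
Then $\mathcal R\nabla F=P_{(a,a']}F$. The norm bound follows from the Cauchy–Schwarz and Bessel inequalities, as $|\omega|^2>a$. Finally, $\phi^i_\omega$ has components only of orders $|\operatorname{supp}\omega|$ and $|\operatorname{supp}\omega|-1$. ∎

**Proof of Lemma 5.** (i) Let $u$ be Lipschitz on $[0,1]$ and put $\Delta=|u(x)-u(y)|$. One of the two values has norm at least $\Delta/2$. Follow $u$ from that value until it has moved by $\Delta/4$. On this interval $|u|\ge\Delta/4$, and Hölder's inequality gives $\int|u'|^\alpha\ge(\Delta/4)^\alpha$.

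Hence $\Delta^2\le16\int_0^1|u|^{2-\alpha}|u'|^\alpha$, and $\operatorname{Var}u$ is at most half of this bound. Apply this in each coordinate and sum.

(ii) Let $w(t)=(1-e^{-t})^2$ and $H_k=w(\mathcal L/k)F$. The operator $e^{-\mathcal L/k}$ is an average of conditional expectations, so it preserves the gradient bound. Thus (i) applies to $H_k/4$ and gives $\langle H_k,\mathcal LH_k\rangle\le128\|H_k\|^{2-\alpha}$.

For $t\le1/8$ we have $w(t)\le w(8t)/16$. Splitting at order $k/8$,
$$\|H_k\|^2\le\frac{1024}{k}\|H_k\|^{2-\alpha}+\frac1{256}\|H_{k/8}\|^2.$$
The quantity $M=\sup_kk^{1/\alpha}\|H_k\|$ is finite, because $\|H_k\|\le\min(1,D^2/k^2)\|F\|$. Multiplying the display by $k^{2/\alpha}$ gives $M^2\le1024M^{2-\alpha}+M^2/4$, so $M\lesssim1$. Lastly, $\tau_k(F)\le\|H_k\|/w(1)$. ∎

**Proof of Lemma 6.** (i) Discard zero slices, and order the indices so that $a_i=|A_i|$ is nonincreasing. Let $b_i\le a_i$ be the norm of the part of $A_i$ whose indices are all at most $i$. Set $w_i=a_i^{(\alpha-1)/j}$.

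The multilinear Khintchine inequality, with independent sign vectors $\varepsilon^2,\dots,\varepsilon^j$, gives
$$\sum_iw_i^jb_i\lesssim\mathbb E\sum_iw_i|A(e_i,w\varepsilon^2,\dots,w\varepsilon^j)|\le\|w\|_p^j=\Big(\sum_ia_i^\alpha\Big)^{j/p}.$$
Next, $a_i^{\alpha-2}$ is nondecreasing. Assigning each entry of $A$ to its largest index and using symmetry,
$$\sum_ia_i^\alpha\le j\sum_ia_i^{\alpha-2}b_i^2\le j\sum_iw_i^jb_i.$$
The two displays prove (i).

(ii) Let $N=|T|$ and $1/\alpha=1-(j-1)/p$. Apply (i) to $A(\varepsilon,\cdot,\dots,\cdot)$, where $\varepsilon$ has random signs on $T$ and zeros elsewhere. By the Khintchine–Kahane inequality, the numbers $c_l=(\sum_{i\in T}|A_{il}|^2)^{1/2}$ satisfy $\|c\|_{\ell_\alpha}\lesssim N^{1/p}$.

If $T'$ indexes the $N$ largest $c_l$, then
$$\sum_{l\notin T'}c_l^2\lesssim N^{2/p+1-2/\alpha}=N^{2j/p-1}.$$
By symmetry, this bounds the entries with first index in $T$ and some other index outside $T'$. The remaining entries belong to the restriction of $A$ to $T\cup T'$. That restriction has $\|\cdot\|_{2j}\le(2N)^{j/p-1/2}$, so (i) with $p=2j$ bounds them too. ∎

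## B Proof of Theorem 2: Convergence of SALSA

### B.1 Set up

Let $\mathsf H_0$ be the constants on $[0,1]$. For $l\ge1$, let $\mathsf H_l$ be the span of the Haar functions supported on intervals of length $2^{1-l}$. For a level vector $\ell\in\mathbb N_0^D$, put $\mathsf H_\ell=\bigotimes_i\mathsf H_{\ell_i}$.

Let $Q_{l,m}$ project onto the level vectors with more than $m$ entries above $l$. On each dyadic cube of side $2^{-l}$, it acts as the operator $P_{(m,\infty)}$ of that cube.

**Lemma 7.** *There is a constant $K_0$ such that, for all integers $1\le d\le D$, every $f\in\Sigma$ is within squared distance $O(b(d,D))$ of each of the following spaces:*

*(i) the sum of the $\mathsf H_\ell$ with $|\ell|_1\le Cd$;*

*(ii) $V_d=\operatorname{span}\{\phi_\omega:|\operatorname{supp}\omega|\le d,\ \prod_i(1+\omega_i)\le K_0^d\}$.*

*Moreover, $\dim V_d\le(eD/d)^dK_0^{2d}$.*

We also use that $\varphi(d)=d\log(eD/d)$ is increasing on $(0,D]$ and satisfies
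$$\varphi(td)\le t\log(e/t)\,\varphi(d)\qquad(0<t\le1).\tag{3}$$

### B.2 The risk of SALSA

Let $M=\binom Dd=k_d(x,x)\le n^{1/8}$, and let $f_\lambda$ minimise the population objective. The gradient of the empirical objective at $f_\lambda$ is an average of $n$ independent centred terms. Each has second moment at most $4M\,\mathbb E(Y-f_\lambda(X))^2\le4M(1+\sigma^2)$.

Strong convexity gives $\mathbb E\|\hat f-f_\lambda\|_{\mathcal H}^2\le M(1+\sigma^2)/(n\lambda^2)$. Since $\|\cdot\|^2\le M\|\cdot\|_{\mathcal H}^2$,
$$\mathbb E\|\hat f-f\|^2\lesssim\inf_g\big\{\|g-f\|^2+\lambda\|g\|_{\mathcal H}^2\big\}+n^{-1/4}.\tag{4}$$

By (3), $d+1\asymp\kappa$. Choose $d'=\lfloor cd\rfloor$, with $c$ so small that $K_0^{4d'}\le e^{d/2}\le n^{1/16}$. If $d'=0$, then $\kappa\lesssim1$ and we take $g=0$. Otherwise let $g$ be the projection of $f$ onto $V_{d'}$.

The squared norm of the one dimensional kernel is $\frac12\big(u(0)^2+u(1)^2+\int(u^2+u'^2)\big)$. Hence the $j$th cosine has norm at most $3(1+j)$. Every basis function of $V_{d'}$ therefore has $\mathcal H$-norm at most $3^dK_0^{d'}$, and
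$$\lambda\|g\|_{\mathcal H}^2\le\lambda\,9^dK_0^{2d'}\dim V_{d'}\le n^{-1/16}.$$
Since $\kappa\le\log n$, we have $n^{-1/16}\lesssim b(\kappa,D)$. Lemma 7, (1) and (4) now give risk $O(b(\kappa,D))$.

### B.3 Very large samples

Let $m=\lfloor cn^{1/(2s+D)}\rfloor$, with $c\le1/e$ small. If $m=0$, then $n^{-2s/(2s+D)}\gtrsim1$, and SALSA gives the upper bound on $R_{\rm lin}$.

Otherwise $\kappa=D$. Cut the cube into $m^D$ equal cubes. Rescale each one and subtract the Taylor polynomial of degree less than $s$ at a corner. The remainder lies in $(D^{1/p}/m)^s$ times the class $\Sigma$ for the sup norm.

Apply Lemma 7 with $p=\infty$ and $d=D$ on each cube. We obtain a fixed space of dimension at most $(Cm)^D$ that approximates $\Sigma$ with squared error $O(D^{-\beta}m^{-2s})$. The orthogonal series estimator on this space is linear. For small enough $c$, its risk is
$$\lesssim D^{-\beta}m^{-2s}+(Cm)^D/n\lesssim D^{-\beta}n^{-2s/(2s+D)}.\qquad\blacksquare$$

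### B.4 Proof of Lemma 7

Let $\gamma=\min(s,1)$ and $d_l=d\,2^{-\gamma l/(s+1)}$. Applying A.2 on each dyadic cube and then (1),
$$\|Q_{l,d_l}f\|^2\lesssim2^{-2\gamma l}b(d_l,D)\le2^{-\gamma l}b(d,D).$$
Thus $g=\prod_{l\ge0}(I-Q_{l,d_l})f$ satisfies $\|f-g\|^2\lesssim b(d,D)$. Its level vectors have at most $d$ nonzero entries, and $|\ell|_1\le\sum_ld_l\le Cd$. This proves (i).

For (ii), define $\|u\|_*^2=\sum_\omega\langle u,\phi_\omega\rangle^2\prod_i(1+\omega_i)^{1/2}$. A function $u\in\mathsf H_l$ has total variation at most $2^{l+1}\|u\|$. Its $j$th cosine coefficient is therefore $O(2^l\|u\|/j)$, and $\|u\|_*\le C^l\|u\|$.

This bound tensorises. Different supports are orthogonal for $\|\cdot\|_*$, and each support carries at most $2^{Cd}$ of our level vectors. Hence $\|g\|_*\le C^d$. Removing the frequencies outside $V_d$ costs at most $C^{2d}K_0^{-d/2}\le e^{-d}\lesssim b(d,D)$ when $K_0$ is large.

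Finally, there are at most $(eD/d)^d$ supports. Each carries at most $K_0^{2d}$ frequencies of $V_d$, because $\sum_{j\ge1}(1+j)^{-2}<1$. ∎

## C Proof of Theorem 3: The Upper Bound

### C.1 Set up

Random functions in this appendix take finitely many values. We say that $g$ has a *code* of length $h$ and distortion $\delta$ if some fixed set $\mathcal C$ satisfies $\log|\mathcal C|\le h$ and $\mathbb E\operatorname{dist}(g,\mathcal C)^2\le\delta$.

The binary digits of the coordinates are independent fair bits. Let $W_I$ project onto the Walsh functions whose degree in these bits lies in $I$. All of $W_I$, $P_I$ and $Q_{l,m}$ are diagonal in the Walsh basis, and functions in $\mathsf H_\ell$ have degree at most $|\ell|_1$.

Fix $\alpha\in[1,2)$ and put $q=\max(\alpha,3/2)$. For $|g|\le1$, let $\Psi(g)=\sum_\iota\int|\Delta_\iota g|^q$, where $\Delta_\iota g$ is $g$ minus its average over bit $\iota$. By Hölder's inequality on dyadic intervals, digit $l$ of coordinate $i$ contributes at most $2^{-l}\int|\partial_ig|^\alpha$. Hence
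$$\Psi(g)\le\int\sum_i|\partial_ig|^\alpha.\tag{5}$$

We will use Friedgut's argument [10] in the following form. Rank the bits by $\int|\Delta_\iota g|^q$, and let $g_{[R]}$ be the conditional expectation of $g$ given the top $\lfloor R\rfloor$ bits. Then
$$\|W_{\le j}(g-g_{[R]})\|^2\le2^jR^{q/2-1}\Psi(g).\tag{6}$$
Indeed, hypercontractivity [14] states that $\|W_{\le j}u\|^2\le(q-1)^{-j}\|u\|_{L_q}^2$. Applying it to $\Delta_\iota g$ for the remaining bits bounds the left side by $2^j\Psi^{2/q}R^{1-2/q}$. The left side is also at most $1$, and $\min(1,z)\le z^{q/2}$.

The main work lies in the next two lemmas.

**Lemma 8.** *Let $K\ge1$ and $0<\varepsilon\le1/2$. Let $g$ be a random Lipschitz function with $|g|\le1$ and $\mathbb E\int\sum_i|\partial_ig|^\alpha\le K/\varepsilon$. Then $W_{\le K}g$ has a code of length $\varepsilon^{-CK}\log(eD)$ and distortion $\varepsilon$.*

**Lemma 9.** *Let $k\ge1$ and $0<\varepsilon\le1/2$. Let $G$ be a random Lipschitz map into the unit ball of $\mathbb R^M$ with $\sum_i|\partial_iG|^\alpha\le k$ almost everywhere. Then $P_{\le k}G$ has a code of length $Me^{Ck\log^2(1/\varepsilon)}\log(eD)$ and distortion $O(\varepsilon)$.*

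### C.2 The entropy of $\Sigma$ and the estimator

We claim that for $1\le d\le D$, every random $f\in\Sigma$ has a code with distortion $O(b(d,D))$ and length
$$h=\begin{cases}e^{Cd}\log(eD),&s<p/2,\\ (2d)^{Cd}\log(eD),&s\ge p/2.\end{cases}\tag{7}$$
By (2), the case $s<1$ reduces to $s=1$. For $s\ge1$ we have $\sum_i|\partial_if|^{p/(p-1)}\le1$, and $p/(p-1)<2$. Lemma 7(i) and Lemma 8, with $K=Cd$ and $\varepsilon=(2d)^{-s-1}$, give the second line.

Now let $s<p/2$. By Lemma 7(i) and (6), $f$ is within squared distance $O(d^{-\beta})$ of its conditional expectation given some $e^{Cd}$ coordinates. This conditional expectation belongs to $\Sigma$, and naming its coordinates takes length $e^{Cd}\log(eD)$. We may thus assume $D\le e^{Cd}$.

We code $f$ in dyadic bands of orders. The orders below a fixed power of two $k_0\ge4s$ are handled by Lemma 9 with $\varepsilon=d^{-\beta}/2$. For a power of two $k\in(k_0,2d]$, put
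$$F=\nabla^{s-1}f,\quad 1/\alpha=1-s/p,\quad a=k^{-1/\alpha},\quad\varepsilon=(k/4d)^{\beta+1}.$$
By Lemmas 5 and 6, $H=(I-e^{-\mathcal L/k})^2F$ satisfies $\|H\|\lesssim a$ and $\sum_i|\partial_iH|^\alpha\lesssim1$.

Let $\bar H$ be the pointwise projection of $H$ onto the ball of radius $a/\varepsilon$. Both $\bar H$ and $H-\bar H$ inherit the gradient bound. By Lemma 5(i),
$$\tau_{k/4}(H-\bar H)^2\lesssim k^{-1}\int|H-\bar H|^{2-\alpha}\le k^{-1}(\varepsilon/a)^\alpha\|H\|^2\lesssim\varepsilon a^2 .$$
Apply Lemma 9 to $c\varepsilon\bar H/a$ with accuracy $\varepsilon^3$. This codes $P_{(k/4,k]}H$ with distortion $O(\varepsilon a^2)$. The multiplier defining $H$ is bounded below on this band, so the same holds for $P_{(k/4,k]}F$.

Lemma 4 then codes $P_{(k/2,k]}f$ with distortion $O(\varepsilon k^{-\beta})$. These distortions sum to $O(d^{-\beta})$. Each length is at most $D^{s-1}e^{Ck\log^2(4d/k)}\log(eD)\le e^{Cd}$. Theorem 1 handles the orders above $d$, which proves (7).

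Apply (7) to the uniform law on a finite $C\sqrt{b(d,D)}$-separated subset of $\Sigma$, with $C$ large. By Markov's inequality, half of its points are close to distinct codewords. Hence $\Sigma$ contains an $O(\sqrt{b(d,D)})$-net with at most $2e^h$ elements.

Least squares over a finite set $\mathcal N$ of functions bounded by $1$ has risk $O(\operatorname{dist}(f,\mathcal N)^2+\log(2|\mathcal N|)/n)$ [15, Lemma 4]. We therefore obtain risk $O(b(d,D)+h/n)$. By Theorem 1, projecting the estimate onto $\mathcal A_d$ preserves this bound.

If $D=D_*$, Theorem 2 already gives the required upper bound. Otherwise take $d=\lfloor c\log n\rfloor$ when $s<p/2$, and $d=\lfloor c\log n/\log(e\log n)\rfloor$ when $s\ge p/2$. Then $h/n\lesssim n^{-1/4}$ and the bound follows. If $d=0$, then $n$ is bounded and the zero estimator suffices. ∎

### C.3 Proofs of Technical Lemmas

The proof of Lemma 8 rests on the following fact. If one function has simple columns and another has simple rows, then a few rows explain their correlation. The argument is the pinning method of [16, 17].

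**Lemma 10.** *Let $u,v$ be random functions of $(x,y)$ on a finite product space, bounded by $B\ge1$. Suppose that the columns $u(\cdot,y)$ lie in a fixed set of size at most $e^h$, where $h\ge1$. Given a finite $\sigma$-field $\mathcal F$ and $\eta\in(0,1)$, one can adjoin at most $3B^4h/\eta^2$ rows $v(x_l,\cdot)$ to obtain a $\sigma$-field $\mathcal G$ with*
$$|\mathbb E\langle u-\mathbb E[u|\mathcal G],v\rangle|\le\eta.$$

**Proof.** Reveal $m=\lceil2B^4h/\eta^2\rceil$ rows at independent random locations. For each $y$, the chain rule shows that the successive conditional mutual informations with $u(\cdot,y)$ sum to at most $h$. So for some fixed initial sequence of locations, the average over $(x,y)$ of $I(u(\cdot,y);v(x,\cdot)\mid\mathcal G)$ is at most $h/m$. Pinsker's inequality bounds the averaged conditional covariance by $B^2\sqrt{2h/m}\le\eta$. ∎

**Proof of Lemma 8.** By the estimate before (5), keeping $O(\log(K/\varepsilon))$ digits of each coordinate costs distortion at most $\varepsilon/2$. It therefore suffices to treat random $g:\{\pm1\}^N\to[-1,1]$ with $\mathbb E\Psi(g)\le K/\varepsilon$, and to obtain length $\varepsilon^{-CK}\log(eN)$ and distortion $\varepsilon/2$.

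*Step 1: the inductive statement.* Let $L$ exceed a large constant. Put $L_1=c_1=L$, and for $r=2,4,8,\dots$ put
$$\delta_r=\tfrac12r^{-1/4},\quad L_r=\frac{L_{r/2}}{1-\delta_r},\quad o_r=\lceil C_0Lr^{2/3}\rceil,\quad c_r=2c_{r/2}+o_r+2.$$
Here $C_0$ is a large absolute constant. Then $L\le L_r\lesssim L$ and $Lr\le c_r\lesssim Lr$.

For integers $T>c_r$, let $j_r(T)=(T-c_r)/L_r$. Let $e_r(T)$ be the least distortion of a code for $W_{\le j_r(T)}g$ of length $e^T\log(eN)$. Define
$$\Lambda_r(g)=\sum_{T>c_r}e_r(T),\qquad\Gamma_r(g)=\mathbb E\Big[\Psi(g)+r+r\sum_j(1+1/r)^j\|W_{\{j\}}g\|^2\Big].$$
We prove, for every $N$ and every random $g$ bounded by $1$, that
$$\Lambda_r(g)\le Ce^{-cL}\,\Gamma_r(g).\tag{8}$$

*Step 2: a crude code.* Given $T>c_r$, let $j=\lfloor\min(j_r(T),c\sqrt T)\rfloor$ with $c$ small, and let $R=e^{T/(2j+2)}$. Name the top $\lfloor R\rfloor$ bits. Round the coefficients of degree at most $j$ in these bits to multiples of $e^{-T}$. There are at most $(R+1)^j\le e^{2T/3}$ coefficients, so the length is admissible. By (6),
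$$e_r(T)\le\mathbb E\|W_{(c\sqrt T,\,T/L]}g\|^2+e^{-c'(L+\sqrt T)}(1+\mathbb E\Psi(g)).$$
A degree $i$ occurs in the first term only if $i\gtrsim L$, and only for $O(i^2)$ values of $T$. This proves (8) for $r=1$.

Now let $r\ge2$ and $T_*=\lceil(Lr)^4\rceil$. For $T>T_*$, only degrees $i\gtrsim(Lr)^2$ occur in the first term. Hence these $T$ contribute $O(e^{-cLr}\Gamma_r(g))$ to $\Lambda_r(g)$.

*Step 3: columns and rows.* Let $\tilde g$ be $g_{[e^{T_*}]}$ with its bits relabelled by rank. Then $\Gamma_r(\tilde g)\le\Gamma_r(g)$. Split its bits into two groups $x$ and $y$ by fair coin tosses, adding a dummy bit to any empty group.

Let $g^{\rm col}=\tilde g(\cdot,y)$ and $g^{\rm row}=\tilde g(x,\cdot)$, with $y$ and $x$ uniform. Since $\mathbb E(1+2/r)^{{\rm Bin}(j,1/2)}=(1+1/r)^j$, averaging over the split gives
$$\mathbb E\big[\Gamma_{r/2}(g^{\rm col})+\Gamma_{r/2}(g^{\rm row})\big]=\Gamma_r(\tilde g).\tag{9}$$

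Fix the split. For integers $a\in(c_{r/2},T_*]$, code every column with a code attaining $e_{r/2}(a)$. The set $\{W_{\le j}u:|u|\le1\}$ is closed and convex, and projecting codewords onto it cannot increase the distortion. We may therefore write the codeword of column $y$ as $W_{\le j_{r/2}(a)}u_a(\cdot,y)$ with $|u_a|\le1$. Define $v_b$ in the same way from the rows.

Sharp degree cutoffs do not preserve boundedness, so we soften them. Let $\eta=e^{-L}T_*^{-2}$ and $m=\lceil32\delta_r^{-2}\log(1/\eta)\rceil$. Set
$$\psi_a(j)=\mathbb P\big\{{\rm Bin}(m,2^{-j/j_{r/2}(a)})\ge(\tfrac12+\tfrac{\delta_r}8)m\big\}.$$
By Hoeffding's inequality, $\psi_a(j)\le\eta$ for $j\ge j_{r/2}(a)$, and $\psi_a(j)\ge1-\eta$ for $j\le(1-\delta_r)j_{r/2}(a)$.

Let $\psi_a^x$ and $\psi_b^y$ be the corresponding multipliers of the degrees in $x$ and in $y$. Each is a linear combination of noise operators whose coefficients have absolute sum at most $3^m$. Hence $u_a'=(\psi_a^x)^2u_a$ and $v_b'=(\psi_b^y)^2v_b$ are bounded by $B=9^m$. The columns of $u'_a$ lie in a set of log-size at most $2T_*e^a$, and the rows of $v'_b$ in a set of log-size at most $2T_*e^b$.

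*Step 4: a filtration.* We construct $\mathcal F_0\subset\dots\subset\mathcal F_{T_*}$ such that
$$|\mathbb E\langle u_a'-\mathbb E[u_a'|\mathcal F_T],v_b'\rangle|\le2\eta\qquad\text{whenever }a+b\le T.\tag{10}$$
Start from the trivial $\sigma$-field. At stage $T$, apply Lemma 10 as long as some pair violates (10).

Each application increases $\mathbb E\|\mathbb E[u'_a|\cdot]\|^2$ by at least $\eta^2/B^2$ for some $a$. There are thus at most $T_*B^4/\eta^2$ applications in total. Consequently the logarithm of the number of atoms of $\mathcal F_T$ is at most
$$12T_*^3B^8\eta^{-4}e^T\le e^{T+o_r}/2.$$
Here we used $m\lesssim\sqrt r(L+\log r)$.

*Step 5: adding the two codes.* Let $\Pi_T=\mathbb E[\cdot|\mathcal F_{T+1}]-\mathbb E[\cdot|\mathcal F_T]$ for $T<T_*$, and $\Pi_{T_*}=I-\mathbb E[\cdot|\mathcal F_{T_*}]$. These are mutually orthogonal projections, and they commute with Walsh multipliers.

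For $a+b=T$, apply the Hilbert space inequality
$$\|z\|^2\le\|z-u\|^2+\|z-v\|^2+2\langle u,v\rangle$$
to the images of $\tilde g,u_a,v_b$ under $\Pi_T\psi_a^x\psi_b^y$. The expected inner product is $\mathbb E\langle\Pi_Tu'_a,\Pi_Tv'_b\rangle$, which is at most $4\eta$ by (10).

Now sum over $a$ and $T$. On the right, for each fixed $a$, orthogonality gives
$$\sum_T\mathbb E\|\Pi_T\psi_a^x\psi^y_{T-a}(\tilde g-u_a)\|^2\le\mathbb E\|\psi_a^x(\tilde g-u_a)\|^2\le e_{r/2}(a)+4\eta^2,$$
where $e_{r/2}$ refers to the columns. The rows are treated in the same way.

On the left, consider a Walsh function of degrees $(j_x,j_y)$ with $j_x+j_y=j$. Both multipliers are at least $1-\eta$ when $a>c_{r/2}+L_rj_x$ and $b>c_{r/2}+L_rj_y$. This holds for at least $T-2c_{r/2}-L_rj-1$ values of $a$. Writing $w(T,j)=\mathbb E\|\Pi_TW_{\{j\}}\tilde g\|^2$, we get
$$\sum_{T,j}(T-2c_{r/2}-L_rj-1)_+\,w(T,j)\le\Lambda_{r/2}(g^{\rm col})+\Lambda_{r/2}(g^{\rm row})+Ce^{-L}.\tag{11}$$

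*Step 6: closing the induction.* For $c_r<U\le T_*$, code $g$ by the atom of $\mathcal F_{U-o_r}$ and the ordered names of its top $\lfloor e^U/2\rfloor$ bits. To decode, average $\mathbb E[\tilde g|\mathcal F_{U-o_r}]$ over the other bits and restore the names. By (6) and orthogonality,
$$e_r(U)\le Ce^{-cU}\mathbb E\Psi(g)+\sum_{j\le j_r(U)}\ \sum_{T\ge U-o_r}w(T,j).$$
The term $w(T,j)$ appears only when $c_r+L_rj\le U\le T+o_r$. By the definition of $c_r$, the number of such $U$ is at most its coefficient in (11).

Add the contribution from Step 2 and use $\Gamma_r(g)\ge r$. This gives
$$\Lambda_r(g)\le\Lambda_{r/2}(g^{\rm col})+\Lambda_{r/2}(g^{\rm row})+Cr^{-1}e^{-cL}\Gamma_r(g).$$
Average over the split and apply (9). Since $\sum1/r$ converges over powers of two, (8) follows by induction.

*Step 7: conclusion.* We may take $K$ to be a power of two. Let $g'$ be $g$ with its degree $j$ part multiplied by $e^{-j/K}$. This noise operator preserves $|g|\le1$ and does not increase $\Psi$, so $\Gamma_K(g')\le3K/\varepsilon$.

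By (8), one of the first $K$ integers $T\ge c_K+L_KK$ has $e_K(T)\lesssim e^{-cL}/\varepsilon$. For this $T$ we have $j_K(T)\ge K$ and $T\lesssim LK$. Undoing the multiplier on degrees at most $K$ costs a factor $e^2$ in distortion. Take $L=C\log(1/\varepsilon)$. ∎

**Proof of Lemma 9.** Lemma 5 on dyadic cubes gives $\|Q_{l,k2^{-l/2}}G\|^2\lesssim2^{-l}$. Discard these components for all $l\ge\log_2(1/\varepsilon)$. The remaining level vectors of order at most $k$ have $|\ell|_1\le K:=Ck\log(1/\varepsilon)$. It thus suffices to code $W_{\le K}G$.

Let $g=\sqrt M\langle G,e\rangle$, where $e$ is drawn uniformly from an orthonormal basis of $\mathbb R^M$. For a uniformly random basis, $\mathbb E\int g^4\le3$ and $\mathbb E\int\sum_i|\partial_ig|^\alpha\le k$. Fix a basis for which both bounds hold up to a factor $3$.

Clipping $g$ at $\pm\varepsilon^{-1/2}$ costs distortion $O(\varepsilon)$. Multiply the clipped function by $\varepsilon^{1/2}$ and apply Lemma 8 with accuracy $\varepsilon^2$. Use the resulting code for each of the $M$ components of $G$. ∎

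## D Proofs of the Lower Bounds

### D.1 Set up

We use a Gaussian process prior. Its derivatives have the right size at most points, and the following lemma removes the exceptional points without any loss in the dimension.

**Lemma 11.** *Let $g$ be the centred Gaussian field on $\mathbb R^N$ with covariance $e^{-|y-y'|^2/2}$. Let $\Omega$ be bounded and open, $J\in\mathbb N$ and $\varepsilon>0$. There is a random smooth $\chi:\mathbb R^N\to[0,1]$ such that $\mathbb P(\chi(y)\ne1)\le\varepsilon$ for every $y$, and*
$$\|\nabla^j(\chi g)(y)\|_2\le C(J,\varepsilon)\sqrt N\qquad(y\in\Omega,\ 0\le j\le J).$$

Choose $N\le D$ and $t>0$ with $\nu:=\sqrt t\,N^{1/2-1/p}\ge1$. Apply the lemma in $\mathbb R^{2N}$, and put
$$y(x)=\sqrt t\,(\cos2\pi x_i,\sin2\pi x_i)_{i\le N},\qquad\xi=g\circ y.$$
The covariance of $\xi$ is $\prod_ie^{-t(1-\cos2\pi(x_i-x_i'))}$. Its coefficients in the real Fourier basis are therefore independent $N(0,\rho(\omega))$ variables. Here $\rho$ is the law on $\mathbb Z^N$ of $N$ independent rate one simple random walks at time $t$.

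Each derivative of $y$ of bounded order maps unit vectors of $\ell_p$ to a vector of Euclidean length $O(\nu)$. By the chain rule, $\|\nabla^j((\chi g)\circ y)\|_p\lesssim\sqrt N\nu^j$ for $j\le\lceil s\rceil$.

Let $\tilde\xi=(\chi g)\circ y$, and if $s<1$ clip it at a large constant. In the latter case its Hölder constant is $O((\sqrt N\nu)^s)$. In both cases, for small $\varepsilon$, there is a number $a$ such that
$$a\tilde\xi\in\Sigma,\qquad a^2\asymp t^{-s}N^{-\beta},\qquad|\tilde\xi|\le|\xi|,\qquad\mathbb E\|\tilde\xi-\xi\|^2\le0.01.\tag{12}$$
Our prior is $f=a\tilde\xi$.

A single walk is nonzero with probability at least $te^{-t}$, and each of its atoms is at most $C/\sqrt t$. Suppose that $N\ge2d$ and $t=C_1d/N$, with $C_1$ a large absolute constant. Then
$$\rho\{|\operatorname{supp}\omega|>d\}\ge0.95,\qquad\rho\{|\operatorname{supp}\omega|\le20C_1d\}\ge0.95.\tag{13}$$
For the first bound, apply Markov's inequality to the number of zero coordinates if $t$ exceeds a large constant, and Chebyshev's inequality otherwise. The second holds because the expected number of jumps is $C_1d$.

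### D.2 Approximation error

Take $N=2d$ if $s<p/2$, and $N=\max(2d,\min(D,\lfloor d^{p/2}\rfloor))$ otherwise. With $t=C_1d/N$ we have $\nu\ge1$ and $a^2\asymp b(d,D)$.

By (13), $\mathbb E\tau_d(\xi)^2\ge0.95$. Then (12) gives $\mathbb E\tau_d(f)^2\gtrsim a^2$. This completes Theorem 1.

### D.3 Risk

We first show that
$$\rho\{\omega:\rho(\omega)\le\sigma^2/(10na^2)\}\ge0.9\quad\Longrightarrow\quad R(n,D)\gtrsim a^2.\tag{14}$$
Let $I_\omega$ be the mutual information between the data and the coefficient of $\xi$ at $\omega$. The coefficients are independent and $\mathbb Ef(X)^2\le a^2$, so $\sum_\omega I_\omega\le na^2/(2\sigma^2)$.

The Gaussian rate–distortion bound gives, for any estimator $\hat\xi$,
$$\mathbb E\|\hat\xi-\xi\|^2\ge\sum_\omega\rho(\omega)e^{-2I_\omega}\ge0.9-0.1.$$
The last step restricts the sum to the set in (14) and uses $e^{-2I}\ge1-2I$. Taking $\hat\xi=\hat f/a$ and using (12) proves (14).

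**Large samples.** For any $N\le D$, take $t=C_2n^{2/(2s+N)}$ with $C_2$ large. Then $\rho(\omega)\le n^{-N/(2s+N)}$ for all $\omega$, while $na^2\lesssim C_2^{-s}n^{N/(2s+N)}$. By (14),
$$R(n,D)\gtrsim N^{-\beta}n^{-2s/(2s+N)}.$$
With $N=D$, this proves the lower bound of Theorem 2 when $\kappa\ge cD$. With $N=D_*$, it proves that of Theorem 3 when $\kappa(n,D_*)\ge cD_*$, which includes the whole case $s<p/2$.

**Linear smoothers when $\kappa<cD$.** Let $d=\lceil C_3\kappa\rceil$, choosing $C_3$ large and then $c$ small. By (3), $\binom Dd\ge e^{\varphi(d)/2}\ge10n$. Use the prior of D.2, with the $D$ coordinates permuted at random.

The Fourier coefficients of $\xi$ are now uncorrelated, and their variances form a permutation invariant law $\bar\rho$. Thus $\bar\rho(\omega)\le1/\binom Dd$ whenever $d\le|\operatorname{supp}\omega|\le D-d$. By (13), these frequencies carry mass at least $0.9$.

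Bessel's inequality gives $\mathbb E\operatorname{dist}(\xi,V)^2\ge0.9-n/\binom Dd\ge0.8$ for every $n$-dimensional space $V$. Given the design, a linear smoother takes its values in such a space. By (12), its worst risk is $\gtrsim a^2\asymp b(\kappa,D)$. This completes Theorem 2.

**All estimators when $s\ge p/2>1$ and $\kappa_*:=\kappa(n,D_*)<cD_*$.** Use the prior of D.2 in dimension $D_*$, with $d=\lceil C_3\kappa_*\rceil$. For $C_3$ large and then $c$ small, $N=\min(D_*,\lfloor d^{p/2}\rfloor)\ge(20C_1+1)d$.

We claim that $\binom Nd\ge10na^2/\sigma^2$. If $N=D_*$, this follows from (3). Otherwise $\log\binom Nd\gtrsim d\log d$. In that case
$$\log n\le\kappa_*\log(eD_*)\lesssim\kappa_*\log(e\log n),$$
so $\log n\lesssim\kappa_*\log(e\kappa_*)$, and the claim follows for large $C_3$.

Permutation invariance of $\rho$ and (13) now verify the hypothesis of (14). Hence $R(n,D)\gtrsim b(\kappa_*,D_*)$. This completes Theorem 3. ∎

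### D.4 Proof of Lemma 11

We combine the decomposition of a sparse set into islands [18] with the tree counting method of [19].

Let $Z_0$ be the set of rational points of $\Omega$ at which $\max_{j\le J}\|\nabla^jg\|_2>K\sqrt N$. Put $R_l=100^l$ and
$$Z_{l+1}=\{y\in Z_l:\ R_l<|y-y'|\le10R_l\text{ for some }y'\in Z_l\}.$$
We claim that for any $K'$, a sufficiently large $K=K(J,K')$ ensures
$$\mathbb P\{Z_l\text{ meets }B(y_0,2R_l)\}\le e^{-K'N2^l}\quad\text{for all }y_0,l.\tag{15}$$

A point $y\in Z_l$ is the root of a binary tree of height $l$ with leaves in $Z_0$: its children are $y$ and $y'$, and so on. Descendants of a node at height $a$ lie within $R_a/9$ of it. Hence leaves whose last common ancestor has height $a+1$ are at least $R_a/2$ apart.

Replace each node at height $a$ by the nearest point of a fixed maximal $R_a$-separated set. A child's replacement lies within $111R_a$ of its parent's. By a volume bound, at most $223^{N2^{l+1}}$ patterns arise.

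Fix a pattern with leaf points $z_v$, and let
$$S=\sum_v\ \sup_{|y-z_v|\le1}\ \max_{j\le J}\|\nabla^jg(y)\|_2 .$$
Each summand is a supremum of Gaussian processes that are $O(1)$-Lipschitz in $L_2$ and indexed by at most $J+1$ unit balls of $\mathbb R^N$. Dudley's bound gives $\mathbb ES\le C2^l\sqrt N$.

Unit directional derivatives of $g$ at $y$ and $y'$ have covariance $O(e^{-|y-y'|^2/4})$. Thus $S$ is a supremum of centred Gaussian variables with variance at most
$$C2^l\Big(1+\sum_{a\ge0}2^ae^{-(R_a/2-4)_+^2/4}\Big)\le C'2^l.$$
Gaussian concentration gives $\mathbb P(S>K2^l\sqrt N)\le e^{-c(K-C)^2N2^l}$. A union bound over patterns proves (15).

By (15) and the boundedness of $\Omega$, the sets $Z_l$ are eventually empty almost surely. In $Z_l\setminus Z_{l+1}$, choose a maximal set of centres with mutual distances above $R_l$, using a fixed enumeration of the rationals. By the definition of $Z_{l+1}$, these distances exceed $10R_l$.

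Fix a smooth $\theta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Set
$$\chi_l(y)=1-\sum_{\text{centres }z}\theta(|y-z|^2/R_l^2),\qquad\chi=\prod_l\chi_l.$$
The bumps within a level are disjoint, so $\|\nabla^j\chi_l\|_2\le CR_l^{-j}$. Since $\sum_lR_l^{-1}<\infty$, the first $J$ derivatives of $\chi$ are bounded by a constant.

The finitely many closed balls $B(z,R_l)$ cover the closure of $Z_0$, and $\chi$ vanishes on them to all orders. Elsewhere in $\Omega$, the derivatives of $g$ are at most $K\sqrt N$. The Leibniz rule now gives the derivative bound. Finally, (15) gives $\mathbb P(\chi(y)\ne1)\le\sum_le^{-K'N2^l}\le\varepsilon$ for large $K'$. ∎

## References

[1] K. Kandasamy and Y. Yu. Additive approximations in high dimensional nonparametric regression via the SALSA. *ICML*, 2016.

[2] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

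[3] C. J. Stone. The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.*, 1994.

[4] Y. Yang and S. Tokdar. Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.*, 2015.

[5] D. Duvenaud, H. Nickisch and C. Rasmussen. Additive Gaussian processes. *NIPS*, 2011.

[6] D. Hsu, C. Sanford, R. Servedio and E. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.

[7] P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

[8] G. Biau. Resolvable Fourier degree and minimax estimation on the Boolean hypercube. arXiv:2609.15595.

[9] T. Austin. On the failure of concentration for the $\ell_\infty$-ball. arXiv:1309.3315.

[10] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

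[11] A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. *STOC*, 2022.

[12] E. Kelman, G. Kindler, N. Lifshitz, D. Minzer and M. Safra. Towards a proof of the Fourier–Entropy Conjecture? arXiv:1911.10579.

[13] T. Praciano-Pereira. On bounded multilinear forms on a class of $\ell_p$ spaces. *J. Math. Anal. Appl.*, 1981.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 2020.

[16] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommun.*, 2008.

[17] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[18] B. Durand, A. Romashchenko and A. Shen. Fixed-point tile sets and their applications. *J. Comput. System Sci.*, 2012.

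[19] P.-F. Rodriguez and A.-S. Sznitman. Phase transition and level-set percolation for the Gaussian free field. *Comm. Math. Phys.*, 2013.
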